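# Large p Small n Data: A Comparison Theorem for the Generalized Hotelling's T² of Normal Samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large p small n data, Inference for the mean, Moore-Penrose inverse, Stochastic order, Least favourable covariance.

**AMS Subject Classification:** 62H15, 62H10, 60E15.

**Abstract**

We compare the null laws of the generalized Hotelling's $T^2$ of $n$ normal observations under two different covariances, both of rank at least $n-1$. We prove that $T^2$ is stochastically increasing in every ratio of consecutive eigenvalues of the covariance. More generally, if no ratio $\lambda_i/\lambda_j$ with $i<j$ exceeds $\kappa\ge1$ times the corresponding ratio of a reference covariance, then no quantile of $T^2$ exceeds $\kappa^2$ times the reference quantile. This holds for every sample size and dimension, including trace-class covariances in infinite dimension, and the factor $\kappa^2$ cannot be improved in general. We deduce finite-sample tests and confidence regions for the mean that are valid over large classes of covariances.

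## 1 Introduction

Curves, spectra and gene expression profiles are often recorded on a handful of sample units. The number $p$ of components then exceeds the sample size $n$, and the sample covariance matrix $S$ is singular. Replacing its inverse with the Moore-Penrose inverse gives the generalized Hotelling's statistic
$$T^2=n(\overline{\mathbf X}-\mu)'S^+(\overline{\mathbf X}-\mu).$$
Its null law, unlike the classical one, depends on the covariance $\Sigma$. Since a small sample cannot determine $\Sigma$, one would like to compute critical values under a working covariance $V$. *For which $\Sigma$ are the critical values of $V$ safe, and by how much must they be enlarged for the others?*

Srivastava (2007) found the exact law of $T^2$ for spherical $\Sigma$. Secchi, Stamm and Vantini (2011, 2013) obtained a chi-square limit for non-spherical $\Sigma$, with $n$ fixed and $p\to\infty$. In that limit $\Sigma$ matters only through $tr(\Sigma^2)/(tr\,\Sigma)^2$. Their 2011 report observes that bounding this constant through partial knowledge of the spectrum gives conservative $p$-asymptotic procedures. Our question is the finite-sample version of that observation. Pini, Stamm and Vantini (2018) extended $T^2$ to Hilbert spaces and calibrated it by permutations.

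Other work concerns $S^+$ itself. Cook and Forzani (2011) computed its first two moments in the spherical case, and Imori and von Rosen (2020) bounded them for general $\Sigma$. Bodnar and Parolya (2024) studied its limits when $n$ and $p$ grow proportionally.

The theory of least squares is also related, because $T^2$ is proportional to the squared error of a wrongly weighted regression. The Gauss-Markov and Kantorovich inequalities (Bloomfield and Watson 1975, Marshall and Olkin 1990) compare any weights with the correct ones for each fixed design. In our setting this is a comparison with the spherical case. Bryan, Zhou and Li (2024) compare wrongly weighted with ordinary least squares, mainly through the generalized variance. One of their sufficient conditions corresponds to our condition with $\kappa=1$.

Finally, the mean of $T^2$ is proportional to the variance term in the risk of minimum norm interpolation. This term has been bounded up to constants (Bartlett et al. 2020) and approximated by a deterministic equivalent of the form $v/(1-v)$ (Cheng and Montanari 2024). The work closest to ours is that of Laitinen Imanov, Turhan and Jafarli (2026). They compute the first variation of $v$ with respect to the spectrum, and show that multiplying the eigenvalues by factors in $[1,\kappa]$ changes $v$ by at most a factor $\kappa^2$. Their statements concern the deterministic equivalent, and the resulting bound on the variance requires $\kappa^2v<1$.

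We compare the actual laws of $T^2$ under two arbitrary spectra of rank at least $n-1$. We assume normality, but there is no approximation error and no growth condition. We know of no earlier result of this kind. The comparison can fail conditionally on the design, so the proof has to average over it. We do this with a Kac-Rice argument, after which the derivative of the law along a path of spectra becomes a sum of terms with evident signs.

Section 2 states and proves the Comparison Theorem, using a lemma whose proof occupies Appendices A and B. Section 3 derives its inferential consequences. Section 4 shows by explicit examples that the theorem is sharp. Section 5 discusses what remains open.

## 2 Comparison Theorem

For $m\ge1$ and $m\le p\le\infty$, we use the following assumptions:

*(i)* $\mathbf X\sim N_p(\mu,\Sigma)$;

*(ii)* $W=YY'$, where the $m$ columns of $Y$ are iid $N_p(0,\Sigma)$;

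*(iii)* $\mathbf X$ and $Y$ are independent.

When $p=\infty$, vectors belong to a separable Hilbert space, covariances are trace-class operators, and the prime denotes the adjoint. We write
$$Q_m(\Sigma)=(\mathbf X-\mu)'W^+(\mathbf X-\mu).$$
We first recall two known results. The second is stated for uniformly bounded eigenvalues, the only case we need.

**Theorem 1** (Srivastava 2007)**.** *Under (i)–(iii), if $p<\infty$ and $\Sigma=\gamma I_p$ with $\gamma>0$, then*
$$\frac{p-m+1}{m}\,Q_m(\Sigma)\sim F(m,p-m+1).$$

**Theorem 2** (Secchi, Stamm and Vantini 2011)**.** *Under (i)–(iii), let the matrices $\Sigma_p$ be positive definite with uniformly bounded eigenvalues. Assume that $tr(\Sigma_p)/p\to\overline\sigma>0$ and $tr(\Sigma_p^2)/p\to\overline{\sigma^2}$. Then, for fixed $m$ and $p\to\infty$:*
$$p\,Q_m(\Sigma_p)\xrightarrow{\mathscr D}\frac{\overline{\sigma^2}}{\overline\sigma^{\,2}}\,\chi^2(m).$$

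Our main result is the following.

**Theorem 3** (Comparison Theorem)**.** *For $m\ge1$ and $m\le p\le\infty$, let $\Sigma$ and $V$ be covariances of rank at least $m$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$. Define $Q_m(\Sigma)$ and $Q_m(V)$ through (i)–(iii), and assume that for some $\kappa\ge1$:*

*(iv) $\lambda_i\nu_j\le\kappa\,\lambda_j\nu_i$ for all $i<j$.*

*Then, for every $t>0$:*
$$\mathbb P\big(Q_m(\Sigma)>\kappa^2t\big)\le\mathbb P\big(Q_m(V)>t\big).$$
*The inequality is strict if $\kappa=1$, $m<p<\infty$, and the two spectra are positive and not proportional.*

The proof starts from a regression representation. In an eigenbasis of $\Sigma$, write $\Lambda=diag(\lambda_j)$, $Y=\Lambda^{1/2}Z$ and $\mathbf X-\mu=\Lambda^{1/2}x$, where all entries of $Z$ and $x$ are independent standard normal variables. Since $W^+=Y(Y'Y)^{-2}Y'$,
$$Q_m(\Sigma)=|\beta|^2,\qquad \beta=M^{-1}Z'\Lambda x,\qquad M=Z'\Lambda Z. \tag{1}$$
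Given $Z$, the vector $\beta$ is centred normal with the nonsingular covariance
$$C=M^{-1}Z'\Lambda^2ZM^{-1}. \tag{2}$$
In particular, $Q_m(\Sigma)$ has a continuous distribution function.

Suppose now that $m<p<\infty$ and $\lambda_p>0$. Let $h\in\mathbb R^p$ and $H=diag(h_j)$. If $\Lambda$ is replaced by $\Lambda e^{\tau H}$, the derivative of $\beta$ at $\tau=0$ is
$$\dot\beta=M^{-1}Z'\Lambda H(x-Z\beta).$$
For $J\subset\{1,\dots,p\}$ put $\lambda_J=\prod_{j\in J}\lambda_j$, and define
$$\omega_j=\sum_{|J|=m,\ J\ni j}\lambda_J,\qquad \Omega=diag(\omega_j).$$
For an auxiliary vector $u\sim N_p(0,I_p)$ and for $q\ge0$, define
$$a=u'\Lambda u,\qquad s=u'\Lambda^2u,\qquad \phi_q=s^{-m/2}\exp\Big(-\frac{qa^2}{2s}\Big),$$
$$N=\frac as\,u'\Lambda\Omega u,\qquad D_h=\frac1s\sum_{i<j}\lambda_i\lambda_ju_i^2u_j^2\,(\omega_i-\omega_j)(h_i-h_j).$$
Finally, let $c(q)=(m-1)!\,(2\pi)^{-m/2}(1+q)^{-(m-1)/2}$.

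**Lemma 4.** *Let $m<p<\infty$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Let $\psi$ be continuous with compact support in $[0,\infty)$. Then, writing $q=|b|^2$:*
$$E\big[\psi(|\beta|^2)\big]=\int_{\mathbb R^m}\psi(q)\,c(q)\,E\Big[\phi_q\,\frac{u'\Omega u+qN}{1+q}\Big]\,db, \tag{3}$$
$$E\big[\psi(|\beta|^2)\,\beta'\dot\beta\big]=\int_{\mathbb R^m}\psi(q)\,c(q)\,q\,E\big[\phi_qD_h\big]\,db. \tag{4}$$
*Moreover, if $\delta\ge0$ and $h_j-h_i\le\delta$ for all $i<j$, then for every $u\neq0$:*
$$N\le u'\Omega u,\qquad D_h\ge-\delta N. \tag{5}$$

The lemma is proved in Appendix B.

*Proof of Theorem 3.* **Step 1: positive definite matrices.** Assume $m<p<\infty$ and $\lambda_p,\nu_p>0$. Put $\delta=\log\kappa$ and $h_j=\log(\nu_j/\lambda_j)$. Assumption (iv) says that $h_j-h_i\le\delta$ for $i<j$.

For $\tau\in[0,1]$, the numbers $\lambda_je^{\tau h_j}=\lambda_j^{1-\tau}\nu_j^\tau$ are positive and non-increasing in $j$. Let $\beta_\tau$ be the vector (1) for this spectrum, and let $Q_\tau=|\beta_\tau|^2$. For $\psi\ge0$, Lemma 4 applied to this spectrum gives
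$$E\big[\psi(Q_\tau)(\delta Q_\tau+\beta_\tau'\dot\beta_\tau)\big]=\int\psi(q)\,c(q)\,q\,E\Big[\phi_q\Big(\delta\,\frac{u'\Omega u+qN}{1+q}+D_h\Big)\Big]db\ \ge\ 0, \tag{6}$$
because by (5) the inner bracket is at least $\delta N+D_h\ge0$.

Let $g$ be non-decreasing and continuously differentiable, with $g'$ compactly supported. Then
$$\frac{d}{d\tau}\,g(e^{2\delta\tau}Q_\tau)=2e^{2\delta\tau}g'(e^{2\delta\tau}Q_\tau)\,(\delta Q_\tau+\beta_\tau'\dot\beta_\tau).$$
The vector $\beta_\tau$ is bounded wherever the factor $g'$ is non-zero. Hence, by bound (12) in Appendix B, the right side is dominated by an integrable variable, uniformly in $\tau$. Its mean is non-negative by (6). Integration over $\tau$ gives
$$E\,g\big(Q_m(\Sigma)\big)\le E\,g\big(\kappa^2Q_m(V)\big). \tag{7}$$
Letting $g$ increase to the indicator of $(\kappa^2t,\infty)$ proves the inequality.

**Step 2: strictness.** Take $\delta=0$ in Step 1 and write (4) in polar coordinates. Since $g'$ is an arbitrary non-negative test function, we obtain
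$$\mathbb P(Q_m(V)>t)-\mathbb P(Q_m(\Sigma)>t)=\frac{2(\pi t)^{m/2}c(t)}{\Gamma(m/2)}\int_0^1E[\phi_tD_h]\,d\tau,$$
where the integrand is evaluated along the path. The identity holds for every $t>0$, because both sides are continuous in $t$.

All terms of $D_h$ are non-negative by (9) in Appendix A. If the spectra are not proportional, then $h_1>h_p$, and for $\tau>0$ the first eigenvalue on the path exceeds the last. By (9) and $p>m$, the term $(i,j)=(1,p)$ is then almost surely positive.

**Step 3: the general case.** By (iv) with $i=1$, $\nu_j>0$ implies $\lambda_j>0$. If $\Sigma$ has rank $m$, so has $V$. Only the first $m$ rows of $Z$ and $x$ then matter, and $\beta=Z^{-1}x$ for both spectra, so the claim holds.

Otherwise, take a finite $k$ with $m<k\le rank(\Sigma)$, and $\varepsilon>0$. The spectra $(\lambda_j)_{j\le k}$ and $(\nu_j+\varepsilon\lambda_j)_{j\le k}$ are positive, non-increasing, and satisfy (iv). Thus (7) holds for them. Let $\varepsilon\to0$, and then let $k$ increase to the rank of $\Sigma$.

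The spectra converge in $\ell^1$, so the corresponding $Z'\Lambda Z$ and $Z'\Lambda x$ converge in $L^1$. The limiting matrices are almost surely invertible. Hence the vectors $\beta$ converge in probability, and (7) passes to the limit. □

**Remarks about Theorem 3**

1. For positive spectra, (iv) with $\kappa=1$ means that $\lambda_j/\lambda_{j+1}\le\nu_j/\nu_{j+1}$ for every $j$. Thus *widening any relative gap in the spectrum, while keeping the others fixed, makes the statistic stochastically larger*. This ordering of vectors is the discrete star order (Marshall, Olkin and Proschan 1967).

2. Assumption (iv) involves neither the eigenvectors nor the scales of $\Sigma$ and $V$. Any two positive definite matrices of the same size satisfy it for some $\kappa$.

## 3 Finite-Sample Inference for the Mean

For $V$ of rank at least $m$, let $k_\alpha(V)$ be the upper $\alpha$-quantile of $m\,Q_m(V)$, with $0<\alpha<1$. It can be computed from (1) before any data are seen. Let $\mathcal C_\kappa(V)$ be the class of covariances $\Sigma$ of rank at least $m$ that satisfy (iv).

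**Corollary 5** (Level of the generalized Hotelling's test)**.** *For $n\ge2$ and $m=n-1$, assume that:*

*(i') $\{\mathbf X_i\}_{i=1,\dots,n}\sim$ iid $N_p(\mu,\Sigma)$;*

*(iv') $\Sigma\in\mathcal C_\kappa(V)$.*

*Then:*
$$\mathbb P\big(T^2>\kappa^2k_\alpha(V)\big)\le\alpha.$$
*For $\kappa=1$, the maximum of this probability over the class equals $\alpha$ and is attained at $V$.*

*Proof.* The pair $\sqrt n(\overline{\mathbf X}-\mu)$, $(n-1)S$ satisfies (i)–(iii) with mean zero. Hence $T^2$ has the law of $m\,Q_m(\Sigma)$, and Theorem 3 applies. The last claim follows from the continuity of the law. □

The same proof covers the pooled statistic of two independent normal samples with a common covariance, with $m=n_a+n_b-2$.

### 3.1 Confidence Regions and Simultaneous Intervals

Under the assumptions of Corollary 5, the cylinder
$$\big\{\mu_0:\ n(\overline{\mathbf X}-\mu_0)'S^+(\overline{\mathbf X}-\mu_0)\le\kappa^2k_\alpha(V)\big\}$$
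has confidence level at least $1-\alpha$. By the Cauchy-Schwarz inequality, so has the family of intervals
$$\mathbf v'\mu\in\Big[\mathbf v'\overline{\mathbf X}\pm\kappa\sqrt{k_\alpha(V)\,\mathbf v'S\mathbf v/n}\Big],\qquad \mathbf v\in Im(S).$$
These are the regions of Secchi, Stamm and Vantini (2011), with a radius whose validity does not require $p\to\infty$.

### 3.2 Approximately Known Covariances and Changes of Coordinates

The generalized $T^2$ is invariant under similarities, but not under all linear maps. Theorem 3 bounds the effect of this loss of invariance on its law. Below, $\preceq$ denotes the Loewner order.

**Corollary 6.** *Let $V$ have rank at least $m$.*

*(a) If $\gamma V\preceq\Sigma\preceq\kappa\gamma V$ for some $\gamma>0$, then*
$$\kappa^{-2}k_\alpha(V)\le k_\alpha(\Sigma)\le\kappa^2k_\alpha(V).$$

*(b) If $A$ is an invertible linear map with finite condition number $r=\|A\|\,\|A^{-1}\|$, then*
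$$r^{-4}k_\alpha(V)\le k_\alpha(AVA')\le r^4k_\alpha(V).$$

*Proof.* In (a), the min-max principle gives $\gamma\nu_j\le\lambda_j\le\kappa\gamma\nu_j$. Therefore (iv) holds, and it also holds with $\Sigma$ and $V$ exchanged.

In (b), $AVA'$ has the same non-zero eigenvalues as $V^{1/2}A'AV^{1/2}$. The latter lies between $\|A^{-1}\|^{-2}V$ and $\|A\|^2V$, so (a) applies with $\kappa=r^2$. □

For instance, if (a) holds with $\kappa=1.1$, it suffices to lengthen by 10% the intervals computed under $V$. This is true for all $\alpha$, $n$ and $p$, and $\Sigma$ need not commute with $V$.

### 3.3 Least Favourable Covariances

Checking (iv) with $\kappa=1$ gives the following facts.

- For a positive definite matrix $\Sigma$, the quantile $k_\alpha(\Sigma^r)$ is non-decreasing in $r\ge0$. The quantile $k_\alpha(\Sigma+\gamma I_p)$ is non-increasing in the noise variance $\gamma\ge0$.
- Setting to zero all eigenvalues after the $k$-th, with $k\ge m$, cannot decrease $k_\alpha$. Truncating an infinite spectrum in order to compute a critical value is therefore conservative.

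Functional data lie outside Theorem 2, since their covariance has finite trace. For them we obtain tests of exact size with one fixed critical value.

**Corollary 7.** *Under (i'), for every $n\ge2$, the test that rejects when $T^2>k_\alpha(V)$ has size exactly $\alpha$ in each of the following models.*

*(a) For a given $r>1$, $\Sigma$ is any non-zero trace-class covariance such that $j^r\lambda_j$ is non-decreasing. Here $V$ has eigenvalues $j^{-r}$.*

*(b) The data lie in $L^2[0,1]$, and the errors are Ornstein-Uhlenbeck processes*
$$dU=-\theta U\,dt+\sigma\,dB,\qquad U(0)=0,$$
*with unknown $\theta\ge0$ and $\sigma>0$. Here $V$ is the covariance of Brownian motion.*

*Proof.* In both cases $V$ belongs to the model, so it suffices to show that $\nu_j/\lambda_j$ is non-increasing. In (a) this is the assumption.

In (b), $\Sigma=\sigma^2AA'$ with $(Af)(t)=\int_0^te^{-\theta(t-y)}f(y)\,dy$. Its eigenfunctions therefore solve
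$$-f''+\theta^2f=(\sigma^2/\lambda)f,\qquad f(0)=0,\qquad f'(1)+\theta f(1)=0.$$
They are $\sin(\eta_jt)$, where $\eta_j=\eta_j^0+\arctan(\theta/\eta_j)$ and $\eta_j^0=(j-\frac12)\pi$. The eigenvalues are $\lambda_j=\sigma^2/(\theta^2+\eta_j^2)$, while $\nu_j=(\eta_j^0)^{-2}$. Hence
$$\sigma^2\,\frac{\nu_j}{\lambda_j}=\Big(\frac{\theta}{\eta_j^0}\Big)^2+\Big(1+\frac{\arctan(\theta/\eta_j)}{\eta_j^0}\Big)^2,$$
which is non-increasing in $j$. □

### 3.4 Connection with Minimum Norm and Ridge Regression

Regard the columns of $Y$ in (ii) as $m$ covariate vectors, with responses affected by independent noise $\epsilon\sim N_m(0,I_m)$. With ridge penalty $\gamma\ge0$, the noise contributes $Y(Y'Y+\gamma I_m)^{-1}\epsilon$ to the estimated coefficients. The prediction loss of this contribution is
$$R_\gamma(\Sigma)=\big|\Sigma^{1/2}Y(Y'Y+\gamma I_m)^{-1}\epsilon\big|^2,$$
and its mean is the variance term of the risk. The case $\gamma=0$ is minimum norm interpolation.

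**Corollary 8.** *Under the assumptions of Theorem 3, $R_0(\Sigma)$ is stochastically no larger than $\kappa^2R_0(V)$. The same holds for $R_\gamma(\Sigma)$ and $\kappa^2R_{\tilde\gamma}(V)$, with $\gamma,\tilde\gamma>0$, provided that $p<\infty$, both matrices are positive definite, and $\lambda_j/\gamma\le\kappa\nu_j/\tilde\gamma$ for all $j$.*

*Proof.* A matrix and its transpose have the same non-zero singular values. Conditioning on $Z$, we see that $R_\gamma(\Sigma)$ has the law of $|(M+\gamma I_m)^{-1}Z'\Lambda x|^2$. For $\gamma=0$ this is $Q_m(\Sigma)$.

For positive penalties, append $k$ eigenvalues $\gamma/k$ to the first spectrum and $k$ eigenvalues $\tilde\gamma/k$ to the second. For large $k$, the extended spectra are non-increasing and satisfy (iv). By the law of large numbers, the vector (1) of the first converges in probability to $(M+\gamma I_m)^{-1}Z'\Lambda x$, and similarly for the second. Apply (7) and let $k\to\infty$. □

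## 4 Sharpness Results

In this section we show that several natural strengthenings of Theorem 3 are false.

### 4.1 Optimality of the Factor κ²

**Proposition 9.** *For every $m\ge1$, $\kappa>1$ and $0<r<\kappa^2$, there are positive definite matrices $V\preceq\Sigma\preceq\kappa V$ and $t>0$ such that*
$$\mathbb P(Q_m(\Sigma)>rt)>\mathbb P(Q_m(V)>t).$$

*Proof.* Let $L>1$ and $\varepsilon=L^{-3/2}$. Let $V_p$ be diagonal, with $\lfloor\varepsilon p\rfloor$ entries equal to $L$ and the others equal to $1$. Obtain $\Sigma_p$ by replacing these entries $L$ with $\kappa L$.

By Theorem 2, $pQ_m(\Sigma_p)$ and $pQ_m(V_p)$ converge to multiples of $\chi^2(m)$. The ratio of the two multipliers is
$$\frac{\varepsilon\kappa^2L^2+1-\varepsilon}{\varepsilon L^2+1-\varepsilon}\,\Big(\frac{\varepsilon L+1-\varepsilon}{\varepsilon\kappa L+1-\varepsilon}\Big)^2,$$
which tends to $\kappa^2$ as $L\to\infty$. Choose $L$ so that this ratio exceeds $r$. Then take $p$ large and $t=1/p$. □

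### 4.2 Comparison with Other Orders on the Spectrum

Theorem 2 might suggest ordering spectra by $tr(\Sigma^2)/(tr\,\Sigma)^2$, or by majorization. Neither works for finite $p$ when $m\ge2$. In contrast, Theorem 3 identifies exactly the rescalings of principal components that always enlarge the statistic.

**Proposition 10.** *(a) Let $d_1,\dots,d_p>0$. The following are equivalent:*

- *$d_1\ge\dots\ge d_p$;*
- *$Q_m(diag(d_j\lambda_j))$ stochastically dominates $Q_m(diag(\lambda_j))$ for every $m<p$ and every $\lambda$ such that both $(\lambda_j)$ and $(d_j\lambda_j)$ are positive and non-increasing.*

*(b) For every $m\ge2$ and $p=m+1$, there are positive definite matrices $\Sigma$ and $V$ of equal trace such that $\nu$ majorizes $\lambda$, but $Q_m(V)$ does not stochastically dominate $Q_m(\Sigma)$.*

*Proof.* Let $\Delta_J$ be the $m\times m$ minor of $Z$ with rows in $J$. By (2) and the Cauchy-Binet formula,
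$$(\det C)^{-1/2}=\frac{\sum_J\lambda_J\Delta_J^2}{\big(\sum_J\lambda_J^2\Delta_J^2\big)^{1/2}}\le\Big(\sum_J\Delta_J^2\Big)^{1/2}. \tag{8}$$
The right side is integrable, so dominated convergence justifies all the limits below.

Put $\Phi(\lambda)=E[(\det C)^{-1/2}]$. As $t\to0$, the quantity $t^{-m/2}\,\mathbb P(Q_m(\Sigma)\le t)$ tends to $\Phi(\lambda)$ times a positive constant that depends only on $m$. Thus, if $Q_m(V)$ dominates $Q_m(\Sigma)$, then $\Phi(\nu)\le\Phi(\lambda)$. Write $\Delta_1$ and $\Delta_2$ for the minors with rows $\{1,\dots,m\}$ and $\{1,\dots,m-1,m+1\}$.

In (a), the first condition implies the second by Theorem 3. Conversely, suppose that $r=d_{m+1}/d_m>1$ for some $m$. Take
$$\lambda_j=L^{m-j}\ \ (j<m),\qquad \lambda_m=r,\qquad \lambda_j=L^{m+1-j}\ \ (j>m),$$
and put $\nu_j=d_j\lambda_j$. Both spectra are non-increasing for large $L$. As $L\to\infty$, only two minors contribute to the ratio in (8), and
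$$\Phi(\lambda)\to E\,\frac{r\Delta_1^2+\Delta_2^2}{(r^2\Delta_1^2+\Delta_2^2)^{1/2}},\qquad \Phi(\nu)\to E\,(\Delta_1^2+\Delta_2^2)^{1/2}.$$
The first limit is strictly smaller by the Cauchy-Schwarz inequality. Hence domination fails.

In (b), take $\lambda=(1,\dots,1,\varepsilon)$ and $\nu=(2-\varepsilon,1,\dots,1,\varepsilon,\varepsilon)$ with $0<\varepsilon<1$. Then $\nu$ majorizes $\lambda$. As $\varepsilon\to0$,
$$\Phi(\lambda)\to E|\Delta_1|,\qquad \Phi(\nu)\to E(\Delta_1^2+\Delta_2^2)^{1/2}>E|\Delta_1|. \qquad\square$$

Part (b) also rules out Conjecture 7 of Secchi, Stamm and Vantini (2011) as an exact statement. That conjecture would make the law of $T^2$ a scale family with scale $tr(\Sigma^2)/(tr\,\Sigma)^2$.

### 4.3 Comparison with a Fixed Design

The ordering need not hold conditionally on $Z$. Let $m=2$ and $p=3$, and let $Z$ have rows $(L,0)$, $(0,1)$ and $(L,1)$. The first coordinate of $\beta$ tends to zero as $L\to\infty$. The second is
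$$x_2-\theta(x_1+x_2-x_3),\qquad \theta=\frac{\lambda_2^{-1}}{\lambda_1^{-1}+\lambda_2^{-1}+\lambda_3^{-1}},$$
and has variance $1-2\theta+3\theta^2$.

The spectra $\lambda=(2,1,1)$ and $\nu=(6,3,2)$ satisfy (iv) with $\kappa=1$. Their limiting conditional laws are $\frac{17}{25}\chi^2(1)$ and $\frac23\chi^2(1)$, respectively. This is the reverse of the order in Theorem 3.

## 5 Discussion

For normal data and covariances of rank at least $n-1$, the null law of the generalized Hotelling's $T^2$ is monotone in the relative gaps of the spectrum. An error of a factor $\kappa$ in the eigenvalue ratios costs at most a factor $\kappa$ in the length of the simultaneous intervals. An upper bound on how fast the eigenvalues decay is therefore enough for finite-sample inference.

The proof uses normality in an essential way, and it says nothing about power. It also treats only one vector $\mathbf X$, which covers one and two populations. For the MANOVA of several populations, one would like to order all the non-zero eigenvalues of $\Sigma W^+$, which are those of $C$.

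**Conjecture 11.** *Under the assumptions of Theorem 3, the vector of ordered eigenvalues of $C$ under $\Sigma$ is stochastically no larger than $\kappa^2$ times the same vector under $V$.*

The conjecture holds for $m=1$. Indeed, taking $u=Z$ gives $C=s/a^2$, and along the path of Step 1 we have $d\log C/d\tau=2D_h/N\ge-2\delta$. We have not proved it for $m\ge2$.

## A Some Useful Algebraic Identities

In both appendices, $m<p<\infty$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Let $e_k^{(ij)}$ be the $k$-th elementary symmetric polynomial in the eigenvalues other than $\lambda_i$ and $\lambda_j$, with $e_0^{(ij)}=1$ and $e_{-1}^{(ij)}=0$.

**Proposition 12.** *For $i\ne j$:*
$$\omega_i-\omega_j=(\lambda_i-\lambda_j)\,e_{m-1}^{(ij)},\qquad \frac{\omega_j}{\lambda_j}-\frac{\omega_i}{\lambda_i}=(\lambda_i-\lambda_j)\,e_{m-2}^{(ij)}. \tag{9}$$
*For every $i$:*
$$\sum_{j\ne i}\lambda_j\,e_{m-1}^{(ij)}=tr\,\Omega-m\,\omega_i. \tag{10}$$

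*Proof.* Both identities in (9) follow from $\omega_i=\lambda_ie_{m-1}^{(ij)}+\lambda_i\lambda_je_{m-2}^{(ij)}$. Each side of (10) is $m$ times the sum of $\lambda_J$ over the sets $J$ of size $m$ that do not contain $i$. □

For $u\ne0$, let $P=I_p-\Lambda uu'\Lambda/s$ be the orthogonal projector onto $(\Lambda u)^\perp$. Let $B$ be a $p\times(m-1)$ matrix of independent standard normal variables, which is empty if $m=1$. For fixed $u,v,w\in\mathbb R^p$, define
$$K(v,w)=\frac1{(m-1)!}\,E\det\big([v,PB]'\,\Lambda\,[Pw,PB]\big).$$
This form is bilinear in $(v,w)$, and $K(v,w)=K(v,Pw)$.

**Proposition 13.** *We have*
$$K(v,w)=\frac1s\sum_{i<j}\lambda_i\lambda_j\,e_{m-1}^{(ij)}\,(u_iv_j-u_jv_i)(\lambda_iu_iw_j-\lambda_ju_jw_i). \tag{11}$$
*In particular, $K(Hu,u)=-D_h$ for every $h\in\mathbb R^p$.*

*Proof.* The columns of $(I_p-P)B$ are centred, mutually independent, and independent of $PB$. The determinant is linear in each column of its left factor. We may therefore replace $[v,PB]$ with $[v,B]$ without changing the mean.

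Since $\Lambda P=\Lambda-\Lambda^2uu'\Lambda/s$, the Schur complement formula gives
$$\det\big([v,B]'\Lambda P[w,B]\big)=\frac1s\det\big([u,v,B]'\,\Lambda\,[\Lambda u,w,B]\big).$$
By the Cauchy-Binet formula, the last determinant equals
$$\sum_{|J|=m+1}\lambda_J\,\det[u,v,B]_J\,\det[\Lambda u,w,B]_J,$$
where the subscript selects rows.

Expand both minors along their first two columns. The two expansions carry the same signs. Distinct maximal minors of $B$ are orthogonal in $L^2$, and each has second moment $(m-1)!$. Hence only the terms that use the same pair $i<j$ in both expansions survive in the mean. Summing $\lambda_J$ over the sets $J$ that contain $i$ and $j$ gives $\lambda_i\lambda_je_{m-1}^{(ij)}$, which proves (11). The last claim follows from (9). □

## B Proof of Lemma 4

The argument is of Kac-Rice type. See Azaïs and Wschebor (2009) for the general method, and Skovgaard (1990) for its use with estimating equations. We carry out the limiting step directly.

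**Step 1: the inequalities (5).** By (9),
$$s\,u'\Omega u-a\,u'\Lambda\Omega u=\sum_{i<j}\lambda_i\lambda_ju_i^2u_j^2\,(\lambda_i-\lambda_j)\Big(\frac{\omega_j}{\lambda_j}-\frac{\omega_i}{\lambda_i}\Big)\ge0,$$
so $N\le u'\Omega u$. Again by (9), $0\le\omega_i-\omega_j\le\omega_i$ for $i<j$. Therefore
$$D_h\ge-\frac\delta s\sum_{i,j}\lambda_i\lambda_ju_i^2u_j^2\,\omega_i=-\delta N.$$

**Step 2: regularization.** Put $\rho=(tr(Z'Z)^{-1})^{1/2}$. Since $\|M^{-1}Z'\Lambda^{1/2}\|^2=\|M^{-1}\|\le\rho^2/\lambda_p$, we have for $b\in\mathbb R^m$
$$\big|b'M^{-1}Z'\Lambda H(x-Zb)\big|\le\sqrt{\lambda_1/\lambda_p}\;\|H\|\,|b|\,\rho\,\big(|x|+|b|\,\|Z\|\big). \tag{12}$$
Each diagonal entry of $(Z'Z)^{-1}$ is the reciprocal of a $\chi^2(p-m+1)$ variable, and $p-m+1\ge2$. Hence $E\rho^{3/2}<\infty$. By Hölder's inequality, the supremum of (12) over a bounded set of $b$ is integrable.

Let $G(b)$ denote either $1$ or $b'M^{-1}Z'\Lambda H(x-Zb)$. The left sides of (3) and (4) are then $E[\psi(|\beta|^2)G(\beta)]$. Put
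$$\xi=Z'\Lambda(x-Zb)=M(\beta-b),$$
and let $n_\varepsilon$ be the $N_m(0,\varepsilon^2I_m)$ density. As a function of $b$, the product $\det M\;n_\varepsilon(\xi)$ is the $N_m(\beta,\varepsilon^2M^{-2})$ density. Dominated convergence, based on (12), and Fubini's Theorem give
$$E\big[\psi(|\beta|^2)G(\beta)\big]=\lim_{\varepsilon\to0}\int\psi(|b|^2)\,E\big[G(b)\det M\;n_\varepsilon(\xi)\big]\,db. \tag{13}$$

**Step 3: conditioning on the residual.** The law of $Z$ is invariant under right multiplication by orthogonal matrices. The inner mean in (13) thus depends only on $q=|b|^2$, and we take $b=(\sqrt q,0,\dots,0)'$. Write $Z=[z,B]$ and set
$$u=\frac{x-\sqrt q\,z}{\sqrt{1+q}},\qquad \zeta=\frac{z+\sqrt q\,x}{\sqrt{1+q}}.$$
Then $u$, $\zeta$ and $B$ are independent and standard normal, and
$$z=\frac{\zeta-\sqrt q\,u}{\sqrt{1+q}},\qquad \xi=\sqrt{1+q}\;Z'\Lambda u,\qquad Z=PZ+\frac{\Lambda u\,\xi'}{s\sqrt{1+q}}. \tag{14}$$

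Given $u$, the vector $\xi$ is independent of $PZ$. It is normal with mean $-ab$ and covariance $s\cdot diag(1,1+q,\dots,1+q)$. Its conditional density $f(\cdot\mid u)$ therefore satisfies
$$f(0\mid u)=\frac{c(q)}{(m-1)!}\,\phi_q.$$

The product $G(b)\det M$ is a polynomial in $b$, $Z$ and $x=Zb+\sqrt{1+q}\,u$. Since $a\le|u|\sqrt s$, the last term in (14) has norm at most
$$\frac{|\xi|}{\sqrt s}\le\frac{|\xi+ab|}{\sqrt s}+\sqrt q\,|u|.$$
Any power of $|\xi+ab|/\sqrt s$ is absorbed by the exponential factor of $f$. Thus there is a constant $k$ such that, for all $y\in\mathbb R^m$ and all $q$ in the support of $\psi$,
$$\big|f(y\mid u)\,E[G(b)\det M\mid u,\ \xi=y]\big|\le k\,s^{-m/2}(1+|u|)^k.$$
The right side is integrable, because $s\ge\lambda_p^2|u|^2$ and $p>m$. The function on the left is continuous in $y$. We may therefore pass to the limit in (13):
$$E\big[\psi(|\beta|^2)G(\beta)\big]=\int\psi(q)\,c(q)\,E\Big[\phi_q\,\frac{E[G(b)\det M\mid u,\ \xi=0]}{(m-1)!}\Big]\,db. \tag{15}$$
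By (14), conditioning on $\xi=0$ amounts to replacing $Z$ with $[Pz,PB]$, with $u$ held fixed.

**Step 4: proof of (4).** For the second choice of $G$, Cramer's rule gives
$$G(b)\det M=\sqrt{q(1+q)}\,\det\big([Hu,B]'\Lambda Z\big).$$
By (14) and Proposition 13, the fraction in (15) equals
$$\sqrt{q(1+q)}\;E[K(Hu,z)\mid u]=-q\,K(Hu,u)=qD_h.$$
This proves (4).

**Step 5: proof of (3).** For $G=1$, the fraction in (15) equals
$$E[K(Pz,z)\mid u]=\frac{q\,K(Pu,u)+E[K(P\zeta,\zeta)\mid u]}{1+q}. \tag{16}$$
Put $\ell=u'\Lambda^2\Omega u/s$. Expanding the definition of $D_h$ gives
$$sD_h=a\,u'\Lambda\Omega Hu-(u'\Lambda\Omega u)(u'\Lambda Hu).$$
Since $Pu=u-(a/s)\Lambda u$ and $K(u,u)=0$, Proposition 13 with $h=\lambda$ gives
$$K(Pu,u)=\frac as\,D_\lambda=\frac{a^2}{s}\,\ell-N.$$
Given $u$, the vector $(I_p-P)\zeta$ is centred and independent of $P\zeta$. Hence, by (11) and (10),
$$E[K(P\zeta,\zeta)\mid u]=E[K(\zeta,\zeta)\mid u]=\frac1s\sum_{i<j}\lambda_i\lambda_je_{m-1}^{(ij)}(\lambda_iu_i^2+\lambda_ju_j^2)=tr\,\Omega-m\ell.$$

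On the other hand, differentiation with respect to $u$ gives
$$\operatorname{div}(\phi_q\,\Omega u)=\phi_q\Big(tr\,\Omega-m\ell+q\,\frac{a^2}{s}\,\ell-2qN\Big).$$
So $\phi_q$ times the numerator of (16) equals $\operatorname{div}(\phi_q\Omega u)+qN\phi_q$.

Finally, Gaussian integration by parts gives
$$E\big[\operatorname{div}(\phi_q\Omega u)\big]=E\big[\phi_q\,u'\Omega u\big].$$
The singularity at the origin is harmless, because $p>m$. Indeed, the divergence is $O(|u|^{-m})$ there, and the boundary term on a sphere of radius $\varepsilon$ is $O(\varepsilon^{p-m})$. Substitution in (15) proves (3). □
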